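\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\INF}{\textnormal{\texttt{INFEASIBLE}}}

\title{Hybrid Quantum-Classical Robust Optimization\\ via Grover Search Above a Random Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

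\begin{abstract}
Robust convex optimization asks for a point that satisfies its constraints for every value of some uncertain parameters. Lim, Doriguello, and Rebentrost stated a quantum speedup, up to quadratic, for the oracle-based method of Ben-Tal \emph{et al.} Their argument combines multi-copy state preparation, quantum norm estimation, and a regret analysis for biased subgradients. We give a simpler proof of the same accuracy, success probability, and runtime in the same model. We draw one random threshold, list the subgradient entries above it by Grover search, and rescale them. The resulting estimate is unbiased and its error is always small, so the textbook regret bound and Azuma's inequality finish the proof. Some change to the original algorithm is necessary: two small examples show that, as printed, it does not meet its stated guarantee.
\end{abstract}

\section{Introduction}

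\subsection{Robust optimization and online algorithms}

A robust convex program is a convex program whose constraints must hold for all values of a parameter in an uncertainty set \citep{BN98}. Its feasibility version is
\begin{equation}\label{eq:problem}
\text{find } x\in\cD \quad\text{such that}\quad f_i(x,u)\le 0 \quad \forall u\in\cU,\ i\in[m]:=\{1,\dots,m\},
\end{equation}
where $\cD\subseteq\R^n$ and $\cU\subseteq\R^d$. A point $x\in\cD$ is an \emph{$\epsilon$-approximate solution} if these inequalities hold with $\epsilon$ in place of $0$. \citet{BHKM15} reduced \eqref{eq:problem} to a sequence of ordinary convex programs. Each constraint has an online learner that searches for a bad noise vector $u_i\in\cU$ by subgradient steps. A solver responds to the current noise vectors, and its responses are averaged. Every round reads all $md$ subgradient entries.

\subsection{Problem setting}

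\citet{LDR23} proposed to save on these reads with a quantum computer. Let $D$ bound the diameter of $\cU$ and let $F$ bound $|f_i|$. Let $G_2$ and $G_\infty$ bound the $\ell_2$- and $\ell_1$-norm of each subgradient, and let $G_1$ bound the sum of the $m$ $\ell_1$-norms. Write $\cT_\nabla$, $\cT_\cP$, and $\cT_\epsilon$ for the cost of a subgradient entry, a projection, and a solver call. For $s\in\mathbb{N}$, put
\[
V_s=G_2^2+\frac{G_1G_\infty-G_2^2}{s},\qquad
T_s=\left\lceil\frac1{\epsilon^2}\max\Big\{4F\log\frac m\delta,\ \frac{225}{16}D^2V_s\Big\}\right\rceil .
\]
Their main result (Theorem~5) states that $T_s$ rounds of their Algorithm~3 yield, with probability at least $1-\delta$, a $3\epsilon$-approximate solution or a correct declaration of infeasibility, in time
\begin{equation}\label{eq:target}
\widetilde O\left(\frac{(\sqrt{smd}+s)\cT_\nabla+\min\{m,s\}\cT_\cP+\cT_\epsilon}{\epsilon^2}\,\max\{F,D^2V_s\}\right).
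\end{equation}
Their headline bound is the case $s=\lceil G_1G_\infty/G_2^2\rceil$.

\subsection{Our results}

Theorem~\ref{thm:main} establishes this guarantee for every $s$ at once, with at most $T_s$ rounds and no assumption on $F$; see Table~\ref{tab}. We keep the hypotheses, the oracles, and the outer loop, and we change the subgradient estimator and the step size. The statement cannot be proved for the printed Algorithm~3, as Section~\ref{sec:examples} shows. That section is not needed for the proof.

\begin{table}[t]
\centering
\caption{Oracle calls in units of $D^2/\epsilon^2$, up to constant and logarithmic factors. Here $G=\min\{G_2,G_\infty\}$.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Algorithm & Subgradient & Projection & Optimization\\
\hline\hline
\citet{BHKM15} & $mdG_2^2$ & $mG_2^2$ & $G_2^2$\\
\hline
\citet{LDR23}, as stated & $G_2\sqrt{G_1G_\infty md}$ & $\min\{G_1G_\infty,mG_2^2\}$ & $G_2^2$\\
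\hline
Theorem~\ref{thm:main} & $G\sqrt{G_1G_\infty md}$ & $\min\{G_1G,mG^2\}$ & $G^2$\\
\hline
\end{tabular}
\end{table}

The idea is to keep each subgradient entry with probability proportional to the \emph{square root} of its magnitude, and to divide it by that probability. The squared error in an entry is then at most a fixed multiple of the entry's magnitude. An $\ell_1$ bound on the subgradient thus becomes an $\ell_2$ bound on the error, valid for every outcome. Independence between entries plays no role, so one uniform number $r\in(0,1)$ can decide all of them. The kept entries are then those above a threshold, and Grover search can list them. Their number grows at most like $1/r^2$, but the cost of the search grows only like $1/r$, which averages to a logarithm.

This removes the following parts of the original argument.
\begin{itemize}
\item Multi-copy state preparation is replaced by plain search, which here never fails.
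\item Norm estimation disappears, because no distribution has to be normalized. The regret analysis for biased subgradients disappears with it.
\item The multinomial second-moment calculation becomes a one-line pointwise bound.
\end{itemize}
The only results used without proof are exact Grover search and Azuma's inequality.

\subsection{Related work}

The outer loop and the averaging argument are due to \citet{BHKM15}, and the regret bound to \citet{Z03}. The auxiliary sequence in Section~\ref{sec:meta} is the ``ghost iterate'' of \citet{NJLS09}; we claim no novelty for that section. The plan of feeding the loop with sparse subgradients found by a quantum routine, and the parameters $G_1,G_\infty$, come from \citet{LDR23}. We know of no other proof of their bound. They rely on \citet{HRRS19} and \citet{H22}, the latter of which combines a search for the largest entries with state preparation and amplitude amplification. Exact listing of marked items is due to \citet{GW02}; see also \citet[Section~1.1 and Lemma~3.2]{AGN24}.

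Dividing a sampled value by its inclusion probability goes back to \citet{HT52}. Probabilities proportional to magnitude and capped at one, as in the second stage of our estimator, appear in \citet{DLT05} and, for gradients, in \citet{WWLZ18}. Our first stage is close in spirit to debiasing by a randomly chosen accuracy \citep{BG15}. That technique was applied to quantum mean estimation by \citet{SZ23} and \citet{MOSZ25}, and to top-$k$ compression by \citet{ZHL25}. Our contribution is the use of square-root probabilities with a shared threshold, and the short proof that results.

\section{Preliminaries}

Superscripts denote rounds. The notation $\widetilde O(\cdot)$ hides factors polylogarithmic in $md$ and $1/\delta$.

\subsection{The robust convex optimization framework}

We assume the following throughout.
\begin{enumerate}
\item $\cD$ and $\cU$ are convex, and $\cU$ has $\ell_2$-diameter at most $D$.
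\item Each $f_i(x,u)$ is convex in $x$ and concave in $u$, with subgradients satisfying
$f_i(x,u)\le f_i(x,v)+\nabla_u f_i(x,v)\cdot(u-v)$ for all $u,v\in\cU$.
\item For all $x\in\cD$ and $u_1,\dots,u_m\in\cU$, the vectors $a_i=\nabla_u f_i(x,u_i)$ satisfy
\[
\|a_i\|_2\le G_2,\qquad \|a_i\|_1\le G_\infty,\qquad \sum_{i=1}^m\|a_i\|_1\le G_1,\qquad\text{where } G_\infty\le G_1 .
\]
\end{enumerate}
All three hold in the setting of \citet[Theorem~5]{LDR23}. Put $G=\min\{G_2,G_\infty\}$, so that $\|a_i\|_2\le G$. If $\epsilon>DG$, then each $f_i(x,\cdot)$ varies by less than $\epsilon$ on $\cU$, and one solver call settles the problem. We therefore assume $\epsilon\le DG$.

\subsection{The computational model and oracles}

The model is that of \citet{LDR23}. Finite precision is ignored: arithmetic, rotations by a given angle, and drawing a uniform number from $(0,1)$ have unit cost. A memory of size $O(md)$ holds the noise vectors. Its entries can be written classically and read in superposition at unit cost, and setting it up is not charged. There are three oracles.
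\begin{itemize}
\item The \emph{subgradient oracle} $\cQ_\nabla$ maps $|i,j\rangle|\bar0\rangle$ to $|i,j\rangle|(\nabla_u f_i(x,u_i))_j\rangle$. It and its inverse cost $\cT_\nabla\ge1$.
\item The \emph{projection oracle} replaces a stored vector $u$ by its Euclidean projection $\cP_\cU(u)$ onto $\cU$, at cost $\cT_\cP$.
\item The \emph{optimization oracle} $\cO_\epsilon(u_1,\dots,u_m)$ returns either some $x\in\cD$ with $f_i(x,u_i)\le\epsilon$ for all $i$, or \INF. The second answer is allowed only if no $x\in\cD$ has $f_i(x,u_i)\le0$ for all $i$. Its cost $\cT_\epsilon$ includes writing down $x$.
\end{itemize}

\subsection{Online subgradient descent}

\begin{lemma}[\citealp{Z03}]\label{lem:ogd}
Let $z^{(1)},\dots,z^{(T)}\in\R^d$ have $\ell_2$-norm at most $B$. Let $w^{(1)}\in\cU$ and $w^{(t+1)}=\cP_\cU(w^{(t)}+\eta z^{(t)})$, where $\eta=D/(B\sqrt T)$. Then
$\sum_{t=1}^T z^{(t)}\cdot(u-w^{(t)})\le DB\sqrt T$ for all $u\in\cU$.
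\end{lemma}
\begin{proof}
Projection does not increase the distance to $u$, so
\[
2\eta\, z^{(t)}\cdot(u-w^{(t)})\le\|u-w^{(t)}\|_2^2-\|u-w^{(t+1)}\|_2^2+\eta^2B^2 .
\]
The right-hand sides sum to at most $D^2+\eta^2B^2T=2D^2$. Divide by $2\eta$.
\end{proof}

\begin{fact}[\citealp{A67}]\label{fact:azuma}
If $Z^{(1)},\dots,Z^{(T)}$ are martingale differences with $|Z^{(t)}|\le c$, and $\beta\in(0,1)$, then $\sum_t Z^{(t)}\le c\sqrt{2T\ln(1/\beta)}$ with probability at least $1-\beta$.
\end{fact}

\section{A dual-subgradient meta-algorithm with bounded error}\label{sec:meta}

Fix $\delta\in(0,1)$ and set
\[
\sigma=\frac{G}{2+\sqrt{2\ln(m/\delta)}} .
\]
Suppose that a procedure $\cO_g(x,u_1,\dots,u_m)$ uses fresh randomness to produce estimates $g_i$ of $a_i=\nabla_u f_i(x,u_i)$ such that, for every $i\in[m]$,
\begin{equation}\label{eq:oracle}
\E[g_i]=a_i\qquad\text{and}\qquad \|g_i-a_i\|_2\le\sigma\ \text{ always}.
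\end{equation}

\begin{algorithm}[ht]
\caption{Dual-subgradient meta-algorithm}\label{alg:meta}
\begin{algorithmic}[1]
\Require Parameters $\epsilon,\delta,D,G$, procedure $\cO_g$, and any $u_1^{(1)},\dots,u_m^{(1)}\in\cU$;
\State Set $T=\lceil D^2G^2/\epsilon^2\rceil$ and $\eta=D/((G+\sigma)\sqrt T)$;
\For{$t=1$ to $T$}
\State $x^{(t)}\gets\cO_\epsilon(u_1^{(t)},\dots,u_m^{(t)})$; if the answer is \INF, return it and halt;
\State $g_1^{(t)},\dots,g_m^{(t)}\gets\cO_g(x^{(t)},u_1^{(t)},\dots,u_m^{(t)})$;
\State $u_i^{(t+1)}\gets\cP_\cU(u_i^{(t)}+\eta g_i^{(t)})$ for each $i$ with $g_i^{(t)}\neq0$; the other $u_i$ are unchanged;
\EndFor
\Ensure $\bar x=\frac1T\sum_{t=1}^T x^{(t)}$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:meta}
Assume \eqref{eq:oracle}. Algorithm~\ref{alg:meta} returns \INF{} only if \eqref{eq:problem} is infeasible. The probability that it returns a point which is not a $3\epsilon$-approximate solution is at most $\delta$.
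\end{theorem}
\begin{proof}
The first claim follows from the definition of $\cO_\epsilon$. For the second, fix $i$ and omit it from the notation. Let $a^{(t)}=\nabla_u f(x^{(t)},u^{(t)})$ and $\xi^{(t)}=a^{(t)}-g^{(t)}$. For the analysis only, let $w^{(t)}$ be the sequence of Lemma~\ref{lem:ogd} with $z^{(t)}=\xi^{(t)}$, $B=\sigma$, and $w^{(1)}=u^{(1)}$. Put $Z^{(t)}=\xi^{(t)}\cdot(w^{(t)}-u^{(t)})$, and $Z^{(t)}=0$ once the algorithm has halted. Both $w^{(t)}$ and $u^{(t)}$ are determined before $g^{(t)}$ is drawn, so the $Z^{(t)}$ are martingale differences with $|Z^{(t)}|\le\sigma D$.

Consider a run that returns $\bar x$. By Lemma~\ref{lem:ogd} (twice) and Fact~\ref{fact:azuma}, outside an event of probability at most $\delta/m$, all $u\in\cU$ satisfy
\begin{align*}
\sum_t a^{(t)}\cdot(u-u^{(t)})
&=\sum_t g^{(t)}\cdot(u-u^{(t)})+\sum_t\xi^{(t)}\cdot(u-w^{(t)})+\sum_t Z^{(t)}\\
&\le D\sqrt T\Big((G+\sigma)+\sigma+\sigma\sqrt{2\ln(m/\delta)}\Big)=2DG\sqrt T\le2\epsilon T .
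\end{align*}
Convexity in $x$ and concavity in $u$ then give
\[
f(\bar x,u)\le\frac1T\sum_t f(x^{(t)},u)\le\frac1T\sum_t\Big(f(x^{(t)},u^{(t)})+a^{(t)}\cdot(u-u^{(t)})\Big)\le3\epsilon .
\]
A union bound over $i$ completes the proof.
\end{proof}

\section{Hybrid quantum-classical online robust optimization}

It remains to implement $\cO_g$ cheaply. We need one quantum subroutine.

\begin{fact}[{Exact Grover search; \citealp[Theorem~4]{BHMT02}}]\label{fact:grover}
Given $\ell\in[N]$ and quantum membership queries to $S\subseteq[N]$, one can output an index that lies in $S$ with certainty if $|S|=\ell$, using $O(\sqrt{N/\ell})$ queries and $O(\sqrt{N/\ell}\,\log(2N))$ other gates.
\end{fact}

\begin{lemma}[\citealp{GW02}]\label{lem:list}
Given quantum membership queries to $S\subseteq[N]$, where $N=md$, and a bound $k\in[N]$ on $|S|$, one can list $S$ with certainty using $O(\sqrt{Nk})$ queries and $\widetilde O(\sqrt{Nk})$ other operations.
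\end{lemma}
\begin{proof}
For $\ell=k,k-1,\dots,1$, apply Fact~\ref{fact:grover} to the unlisted part of $S$, and list the output if it belongs to that part. Listed elements are flagged in memory, and the flags are cleared at the end. By induction, at most $\ell$ elements are unlisted before step $\ell$, since the step finds one if exactly $\ell$ are. The cost follows from $\sum_{\ell\le k}\sqrt{N/\ell}\le2\sqrt{Nk}$.
\end{proof}

Algorithm~\ref{alg:est} is the estimator. Lines 1--3 sparsify the entries. Line 4 sparsifies the rows, and serves only to save projections. Vectors are stored as lists of nonzero entries, and the numbers $p_{ij}$ are computed only when queried.

\begin{algorithm}[ht]
\caption{Random-threshold subgradient estimator $\cO_g$}\label{alg:est}
\begin{algorithmic}[1]
\Require Access to $a_{ij}=(\nabla_u f_i(x,u_i))_j$; parameters $b=\sigma/2$ and $K=G_1G_\infty/b^2$;
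\Statex Write $p_{ij}=\min\{1,\sqrt{G_\infty|a_{ij}|}/b\}$;
\State Draw $r$ uniformly from $(0,1)$ and set $k=\min\{md,\lfloor K/r^2\rfloor\}$;
\State List $S=\{(i,j):p_{ij}>r\}$ by Lemma~\ref{lem:list} with bound $k$;
\State Set $h_{ij}=a_{ij}/p_{ij}$ for $(i,j)\in S$; all other $h_{ij}$ are $0$;
\State For each $h_i\ne0$, set $g_i=h_i/q_i$ with probability $q_i=\min\{1,\|h_i\|_2/b\}$; all other $g_i$ are $0$;
\Ensure $g_1,\dots,g_m$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:meta} with Algorithm~\ref{alg:est} as $\cO_g$. With probability at least $1-\delta$ it returns a $3\epsilon$-approximate solution or \INF, and the latter answer is always correct. It uses at most $T=\lceil D^2G^2/\epsilon^2\rceil$ rounds and has expected runtime
\begin{equation}\label{eq:ours}
\widetilde O\left(\frac{D^2}{\epsilon^2}\Big(G\sqrt{G_1G_\infty md}\;\cT_\nabla+\min\{mG^2,G_1G\}\,\cT_\cP+G^2\,\cT_\epsilon\Big)\right).
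\end{equation}
With $O(\log(2/\delta))$ restarts, the same success guarantee holds with worst-case runtime \eqref{eq:ours}. For all $s\in\mathbb N$ and $F\ge0$, we have $T\le T_s$, and \eqref{eq:ours} is at most \eqref{eq:target}.
\end{theorem}
\begin{proof}
\emph{Correctness.} Each $(i,j)\in S$ has $|a_{ij}|>r^2b^2/G_\infty$, and $\sum_{i,j}|a_{ij}|\le G_1$. Hence $|S|\le k$, and line~2 lists $S$ with certainty.

Lines 3 and 4 both replace a nonzero quantity $z$ by $z/p$ with some probability $p$, and by $0$ otherwise. This preserves the mean, so $\E[g_i]=a_i$. The error is $0$ if $p=1$. Otherwise it is at most $\|z\|_2/p$, because $z$ and its replacement both lie on the segment from $0$ to $z/p$. Therefore
\[
\|h_i-a_i\|_2^2\le\sum_{j=1}^d\frac{b^2|a_{ij}|}{G_\infty}\le b^2
\qquad\text{and}\qquad \|g_i-h_i\|_2\le b .
\]
Since $2b=\sigma$, condition \eqref{eq:oracle} holds and Theorem~\ref{thm:meta} applies.

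\emph{Runtime.} Let $N=md$. A membership query to $S$ costs $O(\cT_\nabla)$, and $|S|\le k\le\sqrt{Nk}$. So Algorithm~\ref{alg:est} and the additions $u_i+\eta g_i$ cost $\widetilde O(\sqrt{Nk}\,\cT_\nabla)$ per round. As $K\ge1$,
\[
\E\sqrt{Nk}\le\sqrt{NK}\int_0^1\min\Big\{\sqrt N,\frac1r\Big\}\,\mathrm dr
=\sqrt{NK}\Big(1+\frac{\ln N}2\Big)=\widetilde O\Big(\frac{\sqrt{G_1G_\infty md}}{G}\Big).
\]
A round uses at most $m$ projections. Since $\E|h_{ij}|=|a_{ij}|$, their expected number is also at most
\[
\frac1b\sum_i\E\|h_i\|_2\le\frac1b\sum_i\E\|h_i\|_1\le\frac{G_1}b=\widetilde O\Big(\frac{G_1}G\Big).
\]
These bounds hold conditionally on any history. Adding $\cT_\epsilon$ and summing over $T\le2D^2G^2/\epsilon^2$ rounds gives \eqref{eq:ours}.

For the worst case, use $\delta/4$ in place of $\delta$, and restart any run that exceeds twice the bound on its expected time. Give up after $\lceil\log_2(2/\delta)\rceil$ attempts. By Markov's inequality, each attempt is cut off with probability at most $1/2$. So we give up with probability at most $\delta/2$, and return a bad point with probability at most $\sum_{j\ge0}2^{-j}\delta/4=\delta/2$.

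\emph{Comparison.} We have $V_s=(1-\frac1s)G_2^2+\frac1sG_1G_\infty$, so $V_s\ge G^2$ and $sV_s\ge G_1G_\infty\ge G_1G$. It follows that $T\le T_s$ and
\[
G\sqrt{G_1G_\infty}\le\sqrt s\,V_s,\qquad \min\{mG^2,G_1G\}\le\min\{m,s\}V_s .
\]
Thus \eqref{eq:ours} is at most \eqref{eq:target}, term by term.
\end{proof}

\section{Applications and examples}\label{sec:examples}

The runtimes of \citet[Section~5]{LDR23} for robust linear and semidefinite programs follow from \eqref{eq:ours} on substituting their values of $D,G_1,G_2,G_\infty$.

We now explain why their Algorithm~3 had to be changed. In each round it samples $s$ entries with probabilities proportional to $|a_{ij}|$, and obtains an estimate $\Gamma$ of $\sum_i\|a_i\|_1$ with relative error $1/4$. Each sample $(i,j)$ contributes $\Gamma\operatorname{sign}(a_{ij})/s$ to $g_{ij}$. The step size is $\eta^{(t)}=4D/(3\sqrt{(t+1)V_s})$.

\begin{example}[The failure probability can exceed $\delta$]
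Take $m=s=1$, $\epsilon=1/4$, $\cD=[0,1]$, $\cU=[0,1]\times\{0\}$, and $f(x,(y,z))=y+99z-x$. The program is feasible and $F=D=1$. Start at $u=(0,0)$, and let $\cO_\epsilon$ return $x=y$. For small $\delta$ we have $T_1=\lceil64\log(1/\delta)\rceil\le93\ln(1/\delta)+1$, whether the logarithm is natural or binary. All samples hit the second coordinate with probability
\[
0.99^{T_1}\ge0.99\,\delta^{93/99},
\]
or at least $1-\delta$ times this if failures of the sampler are counted. This exceeds $\delta$ for small $\delta$. On that event $u$ never moves, even if $\Gamma$ is exact. The output is $\bar x=0$, and $f(0,(1,0))=1>3\epsilon$.
\end{example}

The gap is in Eq.~(7) of \citet{LDR23}, which uses a bound on the expected regret as if it held on each run.

\begin{example}[The permitted error in $\Gamma$ does not average out]
Take $m=d=1$, $\cD=\cU=[-1,1]$, and $f(x,u)=xu$, so that $x=0$ is feasible, $D=2$, and $V_s=1$. Let $\cO_\epsilon$ return $1$ if $u\le0$ and $-1$ otherwise. The subgradient is $x=\pm1$, so the algorithm's specification permits $\Gamma=1+x/4$. This gives $g^{(t)}=x^{(t)}+1/4$. For $t\ge11$ each step has length at most $1$ and points toward a farthest endpoint of $\cU$. The projection is then inactive, and $g^{(t)}=(u^{(t+1)}-u^{(t)})/\eta^{(t)}$. Since $|u^{(t)}|\le1$, summation by parts gives
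\[
\Big|\sum_{t=11}^{T-1}g^{(t)}\Big|\le\frac2{\eta^{(T-1)}}=O(\sqrt T).
\]
After $T$ rounds, therefore, $\max_u f(\bar x,u)=|\bar x|=1/4+O(T^{-1/2})$. If $\epsilon<1/12$, the output fails for all sufficiently large $T$.
\end{example}

Here the gap is the telescoping step in their Lemma~1. It needs $\lambda^{(t)}\eta^{(t)}$ to be nonincreasing, where $\lambda^{(t)}$ is the ratio of $\Gamma$ to the true norm.

\section{Discussion and conclusion}

The speedup stated by \citet{LDR23} needs no quantum tool beyond Grover search, and no regret analysis beyond the standard one. The expected numbers of subgradient queries and projections in \eqref{eq:ours} hide factors $O(\log(2md)\sqrt{\log(2m/\delta)})$ and $O(\sqrt{\log(2m/\delta)})$, respectively. These differ from the logarithms in their Table~1, and are absorbed by the $\widetilde O(\cdot)$ of their theorem. Without restarts, the number of solver calls carries no logarithm and is at most that of the classical method of \citet{BHKM15}. We have not tried to optimize the other logarithmic factors.

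\end{document}
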